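\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}

\title{Pointwise Convergence and Stability of Economic Model Predictive Control with a Set of Optimal Steady States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers economic model predictive control (EMPC) whose terminal set is the whole set of optimal steady states. Arastou, Wang and Weyer proved that the closed loop approaches this set under strict dissipativity. We give conditions under which it converges to a single steady state along a path of finite length. For linear systems with polytopic constraints, this holds for every horizon, with no dissipativity or controllability assumption. The stage cost must be a convex piecewise affine function plus a smooth strongly convex function of a linear output, and any ties between optimal solutions must be broken towards the previous solution. Under a reachability condition and for long horizons, the convergence is exponential and the limit minimises a linear storage function. For dissipative nonlinear systems, strictness can be replaced by a growth condition on the open-loop cost, and convergence to a point follows from quadratic growth, subanalyticity and controllability. The linear convergence result is extended to a class of periodic systems and applied to a water distribution network. Counterexamples show that strict dissipativity alone does not give convergence to a point.
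\end{abstract}

\section{Introduction}

Economic model predictive control (EMPC) minimises an operating cost over a receding horizon. In systems with storage, such as water distribution networks (WDNs), this cost is often insensitive to the stored quantity. The optimal steady states then form a continuum.

\citet{AWW} studied the scheme that uses this continuum as its terminal set. Their main result, Theorem~1, states that strict dissipativity with respect to the set makes the distance from the closed loop to the set tend to zero. It leaves open whether the state settles, where it settles and how fast. To obtain stability, they add a state penalty to the cost and shrink the terminal set to a point.

This paper addresses these questions with the original stage cost and terminal set. The contributions are as follows.

\begin{itemize}
\item \emph{Convergence to a single steady state without a dissipativity assumption} (Theorem~\ref{thm:main}, the main result). It holds for every linear system with polytopic constraints, every horizon and every feasible initial state. The admissible costs include all smooth strongly convex input costs. With a tie-breaking rule, they also include all linear and convex quadratic costs of state and input.

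\item \emph{Stability and an exponential rate for the same class} (Theorem~\ref{thm:stab}). The optimal steady states that minimise a linear storage function are stable. They attract all trajectories exponentially if they are the only rest points of the controller. This is the case for long horizons under a reachability condition, and for all horizons for integrators with input costs and separate state and input constraints.

\item \emph{Results for dissipative nonlinear systems} (Theorem~\ref{thm:nl}). A growth condition can replace strictness. Quadratic growth, subanalytic data and controllability give convergence to a point.

\item \emph{Limits of these results.} Two linear systems satisfy all hypotheses of \citet[Theorem~1]{AWW}, yet their states do not converge. A third shows that the convergence in Theorem~\ref{thm:main} need not be exponential.
\end{itemize}

The rotated cost used below is due to \citet{DAR} and \citet{AAR}, who treated a unique optimal steady state. Their approach was extended to periodic orbits by \citet{ZGD} and \citet{MSMA}, and to more general optimal sets by \citet{DA} and \citet{MKA}. These convergence results rest on strict dissipativity, and those for sets do not show that a point of the set is selected. Strict dissipativity is a real restriction even for linear-quadratic problems, where it amounts to a spectral condition \citep{GG}. Theorem~\ref{thm:main} needs no such condition.

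Convexity was used to prove convergence without a rotated cost by \citet{RBJVJ}, for an unreachable setpoint with a unique target. Theorem~\ref{thm:nl}(a) is in that spirit. A free terminal steady state also appears in \citet{LAAC} and \citet{FT}, where the designer adds a cost to guide it. Here nothing is added, and the storage function plays the role of that cost.

Several tools are borrowed. Finite path length is a classical route to convergence when equilibria are not isolated \citep{BB}. The {\L}ojasiewicz argument for nonlinear systems follows the analysis of proximal methods by \citet{AB}. The linear results use the error bound of \citet{H}, and the cost structure and active-set argument are modelled on \citet{LT}. The step we believe to be new shows that the corrections made by successive reoptimisations are summable, although the decrease of the cost only shows that their squares are.

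Section~\ref{sec:problem} states the problem, and Section~\ref{sec:analysis} contains the convergence and stability analysis. Periodic systems are treated in Section~\ref{sec:periodic}. Section~\ref{sec:cases} presents the WDN and the counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

Consider the system
\begin{equation}
x_{t+1}=f(z_t),\qquad z_t=(x_t,u_t)\in\Z\subset\R^n\times\R^m,
\end{equation}
with stage cost $\ell(z)$. Let $\X$ be the projection of $\Z$ onto $\R^n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\mathcal A}$ for the distance to a set $\mathcal A$.

\begin{assumption}\label{as:basic}
The set $\Z$ is compact and contains a steady state. The functions $f$ and $\ell$ are continuous on $\Z$.
\end{assumption}

The optimal steady state cost and the optimal steady states are
\[
\ell^s=\min\{\ell(z): z\in\Z,\ x=f(z)\},\qquad
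\Z^s=\{z\in\Z: x=f(z),\ \ell(z)=\ell^s\},
\]
and $\X^s$ is the projection of $\Z^s$ onto $\R^n$. The EMPC problem with horizon $N\ge1$ chooses a \emph{plan} $w=(z^0,\dots,z^N)$, $z^k=(x^k,u^k)$:
\begin{subequations}\label{eq:empc}
\begin{align}
J^*(x)=\min_w\ &J(w),\qquad J(w)=\sum_{k=0}^{N-1}\big(\ell(z^k)-\ell^s\big),\\
\text{subject to }\ &x^{k+1}=f(z^k),\quad z^k\in\Z,\quad k=0,\dots,N-1,\\
&x^0=x,\quad z^N\in\Z^s.
\end{align}
\end{subequations}
Denote its feasible set by $\W(x)$ and its set of minimisers by $\W^*(x)$. Let $\X_N=\{x:\W(x)\neq\emptyset\}$ and $\W=\bigcup_x\W(x)$. Plans are measured by $\|w\|=\max_k|z^k|$. The constant plan and the shifted plan are
\[
[z]=(z,\dots,z),\qquad Sw=(z^1,\dots,z^N,z^N).
\]

A \emph{closed loop} starts from $x_0\in\X_N$ and any $w_0\in\W^*(x_0)$. At time $t$ it applies $z_t=z_t^0$, and
\begin{equation}\label{eq:tie}
w_{t+1}\text{ is an element of }\W^*(x_{t+1})\text{ nearest to }Sw_t.
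\end{equation}

\begin{remark}
For $\Z=\X\times\U$ and $\ell=\ell(u)$, problem \eqref{eq:empc} is that of \citet{AWW}. When the optimal input sequence is unique, \eqref{eq:tie} only affects $u^N$, which is never applied. Otherwise some rule is needed, since for $\ell\equiv0$ every plan is optimal.
\end{remark}

Strict dissipativity can fail in very simple problems.

\begin{example}\label{ex:first}
Let $x^+=\operatorname{diag}(1,-1)x+u$, $\Z=[-1,1]^4$ and $\ell(u)=u_1+|u|^2$. Then $\ell^s=0$ and $\X^s=[-1,1]\times\{0\}$. The input $u=0$ generates the periodic orbit $(0,\pm1)$, which has zero cost and avoids $\X^s$. Summing a strict dissipation inequality over this orbit gives a contradiction, whatever the storage function. Hence Proposition~4 of \citet{AWW}, which derives strict dissipativity of linear systems from strong duality, needs a further hypothesis. Theorem~\ref{thm:main} below applies to this example.
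\end{example}

\section{Asymptotic Convergence and Stability Analysis}\label{sec:analysis}

We first reduce convergence to an estimate on how much each reoptimisation changes the plan. We then treat nonlinear systems, linear systems and stability in turn. The letter $K$ denotes positive constants that are independent of $t$ and may change from line to line.

\subsection{Recursive feasibility and plan corrections}

Define the saving from reoptimisation, the size of the correction, and the spread of a plan by
\[
g_t=J(Sw_t)-J(w_{t+1}),\qquad \delta_t=\|w_{t+1}-Sw_t\|,\qquad \eta(w)=\|w-[z^N]\|,
\]
and write $\eta_t=\eta(w_t)$. The following dissipativity condition is not strict.

\begin{assumption}\label{as:diss}
There is a bounded function $\lambda:\X\to\R$ such that
\[
L(z):=\ell(z)-\ell^s+\lambda(x)-\lambda(f(z))\ge0\quad\text{for all }z\in\Z\text{ with }f(z)\in\X.
\]
\end{assumption}

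The rotated cost of the plan at time $t$ is
\begin{equation}\label{eq:V}
V_t=J(w_t)+\lambda(x_t)=\sum_{k=0}^{N-1}L(z_t^k)+\lambda(x_t^N).
\end{equation}

\begin{proposition}\label{prop:descent}
Under Assumption~\ref{as:basic}, problem \eqref{eq:empc} is recursively feasible and $g_t\ge0$. If Assumption~\ref{as:diss} also holds, then
\begin{equation}\label{eq:descent}
V_t-V_{t+1}=L(z_t)+g_t,\qquad \sum_{t\ge0}\big(L(z_t)+g_t\big)\le V_0-\inf_{\X^s}\lambda.
\end{equation}
\end{proposition}

\begin{proof}
We have $Sw_t\in\W(x_{t+1})$, and minimisers exist by compactness. This gives the first claim. The identity follows from $J(Sw_t)=J(w_t)-\ell(z_t)+\ell^s$. Summing it and using $V_t\ge\lambda(x_t^N)$ gives the inequality.
\end{proof}

\begin{lemma}\label{lem:shift}
Under Assumption~\ref{as:basic}, every sequence of plans in $\W$ satisfies
\begin{gather}
\|w_{t+N}-[z_t^N]\|\le\delta_t+\dots+\delta_{t+N-1},\label{eq:track}\\
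\sum_t\eta_t\le N\eta_0+2N\sum_t\delta_t,\qquad \|w_{t+1}-w_t\|\le\delta_t+2\eta_t.\label{eq:spread}
\end{gather}
Thus $\delta_t\to0$ implies $\|z_t\|_{\Z^s}\to0$. If $\sum_t\delta_t<\infty$, then $\sum_t\|w_{t+1}-w_t\|<\infty$ and $w_t\to[z_\infty]$ for some $z_\infty\in\Z^s$.
\end{lemma}

\begin{proof}
The map $S$ is linear and nonexpansive, so $\|w_{t+j}-S^jw_t\|\le\delta_t+\dots+\delta_{t+j-1}$. Since $S^Nw=[z^N]$, this gives \eqref{eq:track}.

The function $\eta$ is $2$-Lipschitz, with $\eta(Sw)\le\eta(w)$ and $\eta(S^Nw)=0$. Compare $w_t$ with $S^tw_0$ for $t<N$, and with $S^Nw_{t-N}$ for $t\ge N$. Each $\delta_j$ occurs in at most $N$ comparisons, which gives the first bound in \eqref{eq:spread}. The second follows from $\|Sw-w\|\le2\eta(w)$. The limit statements follow because $\Z^s$ is closed.
\end{proof}

\subsection{Convergence for nonlinear systems}

Strictness of the dissipation inequality can be exchanged for a property of the open-loop problem.

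\begin{assumption}\label{as:growth}
There is a continuous strictly increasing function $\omega$ with $\omega(0)=0$ such that $J(w)-J^*(x)\ge\omega(\|w\|_{\W^*(x)})$ for all $x\in\X_N$ and $w\in\W(x)$.
\end{assumption}

\begin{remark}\label{rem:growth}
By compactness of $\W$, Assumption~\ref{as:growth} holds if the optimal plan is unique and continuous in $x$. It also holds if $f$ is affine, $\Z$ is convex and $\ell=\ell(u)$ is strictly convex. Indeed, for $w^*\in\W^*(x)$,
\[
J(w)-J(w^*)\ge J(w)+J(w^*)-2J\big(\tfrac12(w+w^*)\big).
\]
The right side is continuous on the compact set of pairs of plans with a common initial state. It is positive for $w\ne w^*$, because the optimal steady input $u^N$ is unique. If $\ell$ is strongly convex, the same inequality gives a quadratic $\omega$.
\end{remark}

For convergence to a point we use the nonsmooth {\L}ojasiewicz inequality \citep{BDLS}. Let $\Psi:\R^n\to\R\cup\{\infty\}$ be lower semicontinuous, with a bounded subanalytic graph over its domain, and let $v\in\R$. Then there are $\vartheta\in[\frac12,1)$ and $K$ such that
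\begin{equation}\label{eq:loj}
|\Psi(\xi)-v|^\vartheta\le K|q|
\end{equation}
whenever $\Psi(\xi)$ is sufficiently close to $v$ and $q$ is a Fr\'echet subgradient of $\Psi$ at $\xi$.

\begin{lemma}\label{lem:loj}
Let $\Psi$ be as above, let $V_t$ be bounded and nonincreasing, and put $\Delta_t=V_t-V_{t+M}$ for a fixed $M\ge1$. Suppose that for all large $t$ there is a point $\xi_t$ with $|\Psi(\xi_t)-V_t|\le K\Delta_t$ at which $\Psi$ has a Fr\'echet subgradient of norm at most $K\sqrt{\Delta_t}$. Then $\sum_t\sqrt{\Delta_t}<\infty$.
\end{lemma}

\begin{proof}
Let $v=\lim V_t$ and $e_t=V_t-v$. Since $\Delta_t\to0$ and $\vartheta\ge\frac12$, inequality \eqref{eq:loj} gives, for large $t$,
\[
e_t^\vartheta\le|\Psi(\xi_t)-v|^\vartheta+(K\Delta_t)^\vartheta\le K\sqrt{\Delta_t}.
\]
If $\Delta_t>0$, concavity yields $e_t^{1-\vartheta}-e_{t+M}^{1-\vartheta}\ge(1-\vartheta)e_t^{-\vartheta}\Delta_t\ge\sqrt{\Delta_t}/K$. The left side telescopes.
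\end{proof}

\begin{theorem}\label{thm:nl}
Let Assumptions~\ref{as:basic} and~\ref{as:diss} hold, and consider any closed loop.
\begin{enumerate}
\item[(a)] If Assumption~\ref{as:growth} holds, then $\|z_t\|_{\Z^s}\to0$ and $\ell(z_t)\to\ell^s$.

\item[(b)] Suppose that Assumption~\ref{as:growth} holds with $\omega(r)=cr^2$, that the graph of $\lambda$ over $\X^s$ is compact and subanalytic, and that for some $b>0$ the controllability bound
\begin{equation}\label{eq:ctrl}
J^*(x)+\lambda(x)\le\lambda(\xi)+b|x-\xi|^2\qquad(x\in\X_N,\ \xi\in\X^s)
\end{equation}
holds. Then $\sum_t|z_{t+1}-z_t|<\infty$, and $z_t$ converges to a point of $\Z^s$.

\item[(c)] Suppose that $\Z=\X\times\U$ is semialgebraic, that $f,\ell,\lambda$ are defined and real analytic on the whole space, and that $L(z)\ge c\|z\|_{\Z^s}^2$ on $\Z$ with $c>0$. Suppose also that $u\in\operatorname{int}\U$ and $\operatorname{rank}\partial f/\partial u=n$ at every point of $\Z^s$. Then $\sum_t|x_{t+1}-x_t|<\infty$, and $x_t$ converges to a point of $\X^s$. This holds however ties are broken.
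\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:tie}, $\omega(\delta_t)\le g_t$. Proposition~\ref{prop:descent} gives $g_t\to0$, and Lemma~\ref{lem:shift} applies.

(b) Let $\Psi=\lambda$ on $\X^s$ and $\Psi=\infty$ elsewhere, and take $M=N$. From $c\delta_t^2\le g_t$, \eqref{eq:descent} and \eqref{eq:track} we get $|x_{t+N}-x_t^N|^2\le N\Delta_t/c$. Let $\xi_t$ minimise $\Psi(\xi)+3b|\xi-x_t^N|^2$. By \eqref{eq:V} and \eqref{eq:ctrl},
\begin{align*}
\Psi(\xi_t)+3b|\xi_t-x_t^N|^2&\le\lambda(x_t^N)\le V_t=V_{t+N}+\Delta_t\\
&\le\Psi(\xi_t)+2b|\xi_t-x_t^N|^2+(1+2bN/c)\Delta_t.
\end{align*}
Hence $|\xi_t-x_t^N|^2\le K\Delta_t$ and $|\Psi(\xi_t)-V_t|\le K\Delta_t$. The vector $6b(x_t^N-\xi_t)$ is a Fr\'echet subgradient of $\Psi$ at $\xi_t$. Lemma~\ref{lem:loj} gives $\sum_t\delta_t\le\sum_t\sqrt{\Delta_t/c}<\infty$, and Lemma~\ref{lem:shift} applies.

(c) Let $\Psi$ be $\lambda$ plus the optimal value of \eqref{eq:empc} with horizon $N-1$, and $\infty$ where that problem is infeasible. It is lower semicontinuous by compactness. Its graph is bounded and subanalytic, because globally subanalytic sets are closed under Boolean operations and projections.

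By dynamic programming, $u_t$ minimises $L(x_t,u)+\Psi(f(x_t,u))$ over $\U$, with value $V_t$. With $M=1$ this gives
\[
0\le V_t-\Psi(x_{t+1})=L(z_t)\le\Delta_t.
\]
In particular $\|z_t\|_{\Z^s}\to0$. For large $t$, a ball of fixed radius about $u_t$ therefore lies in $\U$. On this ball $L(x_t,\cdot)$ is nonnegative and has a bounded Hessian. A step of length $\sqrt{L(z_t)}$ against the gradient shows that $|\nabla_uL(z_t)|\le K\sqrt{L(z_t)}$. If $L(z_t)=0$, the gradient vanishes and the bound still holds.

By the rank condition, for large $t$ the map $f(x_t,\cdot)$ has a smooth local right inverse $\upsilon_t$ with $\upsilon_t(x_{t+1})=u_t$ and $|\upsilon_t'(x_{t+1})|\le K$. The point $x_{t+1}$ is a local minimiser of $\Psi+L(x_t,\upsilon_t(\cdot))$. So $\Psi$ has a Fr\'echet subgradient there of norm at most $K\sqrt{\Delta_t}$. Apply Lemma~\ref{lem:loj} with $\xi_t=x_{t+1}$, and use $|x_{t+1}-x_t|\le K\|z_t\|_{\Z^s}\le K\sqrt{\Delta_t}$.
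\end{proof}

\begin{remark}
A Lagrange multiplier of the steady state problem gives Assumption~\ref{as:diss} with a linear $\lambda$. By Remark~\ref{rem:growth} and part (a), the conclusion of Corollary~1 of \citet{AWW} is therefore valid when such a multiplier exists, despite Example~\ref{ex:first}.
\end{remark}

\begin{remark}
If the controller may be changed, Assumptions~\ref{as:basic} and~\ref{as:diss} alone give convergence to a point of $\Z^s$. Let $w_{t+1}$ minimise $J(w)+\varepsilon\|w-Sw_t\|$ over $\W(x_{t+1})$, for any $\varepsilon>0$. This is a rescheduling penalty of the kind studied by \citet{MRM}. Then $g_t\ge\varepsilon\delta_t$ and \eqref{eq:descent} still holds, so $\sum_t\delta_t<\infty$.
\end{remark}

\subsection{Convergence to a single steady state for linear systems}

For the following class, none of the additional conditions of Theorem~\ref{thm:nl} is needed.

\begin{assumption}\label{as:lin}
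The dynamics are $f(z)=Ax+Bu+d$, and $\Z$ is a bounded polytope containing a steady state. The stage cost is
\[
\ell(z)=\pi(z)+h(Hz),\qquad Hz=Cx+Du.
\]
Here $\pi$ is a maximum of finitely many affine functions. On a convex neighbourhood of $H\Z$, the function $h$ is $\sigma$-strongly convex, $\sigma>0$, and has a $\beta$-Lipschitz gradient.
\end{assumption}

All matrices are arbitrary, and $H=0$ is allowed. From here on, $K$ depends only on the problem data and $N$.

By strict convexity of $h$, the output $Hz$ takes a single value $y^s$ on $\Z^s$. Split the cost into a second-order part $\phi$ and a convex piecewise affine part $p$:
\begin{equation}\label{eq:split}
\phi(y)=h(y^s+y)-h(y^s)-\nabla h(y^s)^\top y,\qquad p(z)=\ell(z)-\ell^s-\phi(Hz-y^s).
\end{equation}
Then $\phi\ge0$, and $p=0$ on $\Z^s$.

\begin{lemma}\label{lem:mult}
Under Assumption~\ref{as:lin}, $\Z^s$ is a polytope and the set
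\[
\M=\{\mu\in\R^n: p(z)+\mu^\top(x-f(z))\ge0\text{ for all }z\in\Z\}
\]
is nonempty. Assumption~\ref{as:diss} holds with $\lambda(x)=\mu^\top x$ for every $\mu\in\M$.
\end{lemma}

\begin{proof}
The set $\Z^s$ consists of the steady states with $Hz=y^s$ and $p(z)\le0$, so it is a polytope. For a steady state $z$, a point $\bar z\in\Z^s$ and $\tau\in(0,1]$,
\begin{equation}\label{eq:scale}
0\le\ell(\bar z+\tau(z-\bar z))-\ell^s\le\tau p(z)+K\tau^2.
\end{equation}
Letting $\tau\to0$ shows that the minimum of $p$ over the steady states is zero. This minimisation is a linear program, so its constraint $x=f(z)$ has a multiplier, which lies in $\M$. The last claim follows from $\phi\ge0$.
\end{proof}

\begin{lemma}[\citealp{H}]\label{lem:hoff}
For every matrix $\Xi$ there is a constant $K_\Xi$ with the following property. Whenever $\mathcal Q=\{v:\Xi v\le b\}$ is nonempty, $\|v\|_{\mathcal Q}\le K_\Xi|(\Xi v-b)_+|$ for all $v$.
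\end{lemma}

For a plan $w$ and a vector $y=(y^0,\dots,y^{N-1})$, let
\[
Y(w)=(Hz^k-y^s)_{k=0}^{N-1},\qquad P(w)=\sum_{k=0}^{N-1}p(z^k),\qquad \Phi(y)=\sum_{k=0}^{N-1}\phi(y^k).
\]
Then $J=P+\Phi\circ Y$, and on the convex set $Y(\W)$,
\begin{equation}\label{eq:Phi}
\tfrac\sigma2|y|^2\le\Phi(y)\le\tfrac\beta2|y|^2,\qquad|\nabla\Phi(y)|\le\beta|y|.
\end{equation}
The map $Y$ is constant on $\W^*(x)$. So if $D$ has full column rank, the optimal plan is unique and there are no ties. This covers costs $\ell(u)$ that are strongly convex with Lipschitz gradient.

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:lin} hold and let $N\ge1$. Every closed loop of \eqref{eq:empc} and \eqref{eq:tie} satisfies
\begin{equation}\label{eq:length}
\sum_{t\ge0}\big(\eta_t+\|w_{t+1}-w_t\|\big)\le K\Big(\eta_0+\sum_{t\ge0}g_t\Big),
\end{equation}
and the right side is bounded uniformly over $x_0\in\X_N$. Consequently, $(x_t,u_t)$ converges to a single point $z_\infty\in\Z^s$, and
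\[
\sum_{t\ge0}\big(|z_{t+1}-z_t|+\|z_t\|_{\Z^s}+|\ell(z_t)-\ell^s|\big)\le K.
\]
\end{theorem}

\begin{proof}
Let $G=\eta_0+\sum_tg_t$. It is uniformly bounded by Lemma~\ref{lem:mult} and Proposition~\ref{prop:descent}. Write $y_t=Y(w_t)$, and note that $|y_0|\le K\eta_0\le K$. We have $Y(Sw)=S_0Y(w)$, where $S_0$ drops the first block and appends a zero block. This map is nonexpansive and satisfies $S_0^N=0$ and $\Phi(S_0y)\le\Phi(y)$.

\emph{Step 1: the savings in $P$ are summable.} The plan $w_{t+1}$ minimises $J$ over a convex set containing $Sw_t$. Strong convexity of $\Phi$ gives $g_t\ge\frac\sigma2|y_{t+1}-S_0y_t|^2$. Moreover,
\[
y_t=S_0^ty_0+\sum_{j<t}S_0^{t-1-j}(y_{j+1}-S_0y_j).
\]
Since $S_0^N=0$, it follows that $\sum_t|y_t|^2\le KG$. Define
\[
\gamma_t=\big(P(Sw_t)-P(w_{t+1})\big)_+=\big(g_t+\Phi(y_{t+1})-\Phi(S_0y_t)\big)_+.
\]
Then $\gamma_t\le g_t+\frac\beta2|y_{t+1}|^2$, so $\sum_t\gamma_t\le KG$.

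\emph{Step 2: a comparison plan.} Since $w_{t+1}$ minimises $J$, it also minimises $\Phi\circ Y$ over
\[
\mathcal Q_t=\{w\in\W(x_{t+1}): P(w)\le P(w_{t+1})\}.
\]
The function $P$ is a maximum of finitely many affine functions. Hence $\mathcal Q_t$ is described by linear inequalities whose matrix depends only on the data and $N$. The plan $Sw_t$ violates each of them by at most $\gamma_t$. Lemma~\ref{lem:hoff} gives $w_t'\in\mathcal Q_t$ with $\|w_t'-Sw_t\|\le K\gamma_t$. Put
\[
r_t=\sqrt{\Phi(y_t)},\qquad a_t=|y_{t+1}-Y(w_t')|,\qquad e_t=|Y(w_t')-S_0y_t|\le K\gamma_t.
\]
By \eqref{eq:Phi}, $\sqrt\Phi$ is Lipschitz with constant $\kappa=\beta/\sqrt{2\sigma}$. Minimality over $\mathcal Q_t$ and strong convexity now give
\begin{equation}\label{eq:onestep}
r_{t+1}^2+\tfrac\sigma2a_t^2\le\Phi(Y(w_t'))\le(r_t+\kappa e_t)^2.
\end{equation}

\emph{Step 3: contraction over $N$ steps.} If $r^2+s\le R^2$ with $r,s,R\ge0$, then $(r+e)^2+s\le(R+e)^2$ for all $e\ge0$. Applying this repeatedly to \eqref{eq:onestep}, with $E_t=e_t+\dots+e_{t+N-1}$, yields
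\[
r_{t+N}^2+\frac\sigma2\sum_{j=t}^{t+N-1}a_j^2\le(r_t+\kappa E_t)^2.
\]
On the other hand, $|y_{j+1}-S_0y_j|\le a_j+e_j$ and $S_0^N=0$. Thus $|y_{t+N}|\le\sum_{j=t}^{t+N-1}a_j+E_t$, and by \eqref{eq:Phi},
\[
r_{t+N}^2\le\beta N\sum_{j=t}^{t+N-1}a_j^2+\beta E_t^2.
\]
Eliminating the sum gives $(1+c)r_{t+N}^2\le c(r_t+\kappa E_t)^2+\beta E_t^2$, where $c=2\beta N/\sigma$. Therefore
\[
r_{t+N}\le\sqrt{\frac{c}{1+c}}\;r_t+KE_t.
\]
By \eqref{eq:onestep}, $r_t\le r_0+\kappa E_0\le KG$ for $t<N$. Also $\sum_tE_t\le KG$ by Step~1. Summing the last display gives $\sum_tr_t\le KG$, and hence $\sum_t|y_t|\le KG$.

\emph{Step 4: the corrections are summable.} The polytope $\{w\in\mathcal Q_t:Y(w)=y_{t+1}\}$ contains $w_{t+1}$ and lies in $\W^*(x_{t+1})$. Lemma~\ref{lem:hoff} and \eqref{eq:tie} give
\[
\delta_t\le K\big(\gamma_t+|y_{t+1}-S_0y_t|\big).
\]
So $\sum_t\delta_t\le KG$. Lemma~\ref{lem:shift} yields \eqref{eq:length} and the convergence. Finally, $\|z_t\|_{\Z^s}\le\eta_t$ and $\ell$ is Lipschitz on $\Z$.
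\end{proof}

\subsection{Exponential stability without modifying the stage cost}

A state in $\X^s$ need not be a closed-loop equilibrium, because it may pay to use up stored resources. We therefore distinguish the rest points of the controller and the steady states of least storage:
\begin{align*}
\Z_N^r&=\{z\in\Z^s: J^*(x)=0\},\\
\Z^{\min}&=\Big\{z\in\Z^s:\mu^\top x=\min_{\xi\in\X^s}\mu^\top\xi\text{ for some }\mu\in\M\Big\}.
\end{align*}
Let $\X^{\min}$ be the projection of $\Z^{\min}$ onto $\R^n$. The set $\Z^{\min}$ is a nonempty union of faces of $\Z^s$. It is therefore compact, and finitely many $\mu$ suffice in its definition. We always take $\mu$ from this finite set.

Let $\bar z\in\Z^{\min}$ have the multiplier $\mu$. Summing the inequality that defines $\M$ along a plan gives
\begin{equation}\label{eq:Plow}
J(w)\ge P(w)\ge\mu^\top(\bar x-x^0)\qquad(w\in\W).
\end{equation}
In particular, $\Z^{\min}\subseteq\Z_N^r$.

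\begin{theorem}\label{thm:stab}
Let Assumption~\ref{as:lin} hold, and consider any closed loop.
\begin{enumerate}
\item[(a)] For every $\bar z\in\Z^{\min}$, $\sup_t\|w_t-[\bar z]\|\le K\|w_0-[\bar z]\|$. If $D$ has full column rank, then $\sup_t|z_t-\bar z|\le K|x_0-\bar x|$, so $\bar x$ is a Lyapunov stable equilibrium in $\X_N$.

\item[(b)] If $\Z_N^r=\Z^{\min}$, then $z_\infty\in\Z^{\min}$ and $|z_t-z_\infty|\le K\theta^t\eta_0$, where $\theta\in(0,1)$ depends only on the data and $N$. If in addition $D$ has full column rank, then
\[
|z_t-z_\infty|\le K\theta^t\|x_0\|_{\X^{\min}}\qquad(x_0\in\X_N).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use the multiplier $\mu$ of $\bar z$ in \eqref{eq:descent}. This gives $\sum_tg_t\le J(w_0)+\mu^\top(x_0-\bar x)\le K\|w_0-[\bar z]\|$. Also $\eta_0\le2\|w_0-[\bar z]\|$. The first claim follows from \eqref{eq:length}, which becomes
\begin{equation}\label{eq:gain}
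\sum_{t\ge0}\big(\eta_t+\|w_{t+1}-w_t\|\big)\le K\|w_0-[\bar z]\|.
\end{equation}

Next, $w_0$ minimises $\Phi\circ Y$ over $\{w\in\W(x_0):P(w)\le P(w_0)\}$. By \eqref{eq:Plow}, the plan $[\bar z]$ violates these constraints by at most $K|x_0-\bar x|$. Lemma~\ref{lem:hoff}, $Y([\bar z])=0$ and \eqref{eq:Phi} give $|y_0|\le K|x_0-\bar x|$. The vector $C(x_0^k-\bar x)+D(u_0^k-\bar u)$ is a block of $y_0$ for $k<N$ and is zero for $k=N$. If $D$ has full column rank, induction on $k$ gives
\begin{equation}\label{eq:calm}
\|w_0-[\bar z]\|\le K|x_0-\bar x|,
\end{equation}
which proves the second claim.

(b) We first show that every optimal plan $w$ satisfies
\begin{equation}\label{eq:eb}
\|w-[\bar z]\|\le K\eta(w)\quad\text{for some }\bar z\in\Z_N^r.
\end{equation}
The \emph{pattern} of $w$ consists of the inequalities of $\W$ that are active at $w$ and the affine pieces of $P$ that attain the maximum at $w$. Let $\Gamma$ be the sum of $\partial P(w)$ and the normal cone to $\W(x^0)$ at $w$. This closed set depends only on the pattern and grows with it. By optimality it contains $-\nabla(\Phi\circ Y)(w)$, whose norm is at most $K\eta(w)$.

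Let $\mathcal F$ be the set of $z\in\Z^s$ for which the pattern of $[z]$ contains that of $w$. Since $P([z])=0$, this set is cut out of $\Z^s$ by linear equations that depend only on the pattern. The point $z^N$ satisfies them up to an error $K\eta(w)$.

There are finitely many patterns, and $\Z^s$ is compact. Hence there is $\bar\eta>0$ such that $\eta(w)<\bar\eta$ forces both $0\in\Gamma$ and $\mathcal F\ne\emptyset$. In that case Lemma~\ref{lem:hoff} gives $\bar z\in\mathcal F$ with $|\bar z-z^N|\le K\eta(w)$. Because $0\in\Gamma$, the plan $[\bar z]$ minimises $P$ over $\W(\bar x)$. So $J\ge P\ge0$ there, and $\bar z\in\Z_N^r$. If $\eta(w)\ge\bar\eta$, then \eqref{eq:eb} holds because $\W$ is bounded and $\Z^r_N$ is nonempty.

Now let $\Z_N^r=\Z^{\min}$ and $\Theta_t=\sum_{j\ge t}(\eta_j+\|w_{j+1}-w_j\|)$. Apply \eqref{eq:gain} from time $t$, with $\bar z$ given by \eqref{eq:eb}:
\[
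\Theta_t\le K\eta_t\le K(\Theta_t-\Theta_{t+1}).
\]
Taking $K>1$ and $\theta=1-1/K$, we obtain $|z_t-z_\infty|\le\Theta_t\le\theta^t\Theta_0\le K\theta^t\eta_0$. By \eqref{eq:eb} and compactness, $z_\infty\in\Z^{\min}$. The last claim follows from \eqref{eq:calm}, which gives $\eta_0\le K\|x_0\|_{\X^{\min}}$.
\end{proof}

It remains to decide when the condition in (b) holds.

\begin{assumption}\label{as:reach}
For every $\bar x\in\X^s$ there are $\nu\in\mathbb N$ and a ball of positive radius in $\R^n$ with the following properties. Each point of the ball can be reached from $\bar x$ in $\nu$ admissible steps. The centre of the ball can be steered to $\X^s$ in $\nu$ admissible steps.
\end{assumption}

\begin{proposition}\label{prop:rest}
Let Assumption~\ref{as:lin} hold. Then $\Z_N^r=\Z^{\min}$ in each of the following cases.
\begin{enumerate}
\item[(i)] Assumption~\ref{as:reach} holds and $N\ge N_0$, for some finite $N_0$ depending on the data.
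\item[(ii)] $A=I$, $\Z=\X\times\U$, $C=0$, $\pi$ depends only on $u$, and $N\ge1$ is arbitrary.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\bar z\in\Z_N^r$, the scaling argument \eqref{eq:scale}, applied to plans, shows that $P\ge0$ on $\W(\bar x)$.

(i) On $\X^s$ the function $J^*$ is convex, nonpositive and nonincreasing in $N$. If it vanishes at a relative interior point of a face, it vanishes on that face. Hence the sets $\Z_N^r$ form a decreasing sequence that takes finitely many values, and so is eventually constant. It suffices to consider a point $\bar z$ that lies in all of them.

Dualise the dynamics and the initial condition in the linear program $\min_{\W(\bar x)}P=0$. There are $\mu_0,\dots,\mu_N$ such that
\[
P(w)+\mu_0^\top(x^0-\bar x)+\sum_{k<N}\mu_{k+1}^\top\big(x^{k+1}-f(z^k)\big)\ge0\qquad(w\in\Z^N\times\Z^s).
\]
Setting all components but one equal to $\bar z$ gives $\mu_N^\top(x-\bar x)\ge0$ on $\X^s$, and
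\begin{equation}\label{eq:costate}
p(z)+\mu_k^\top(x-\bar x)-\mu_{k+1}^\top(f(z)-\bar x)\ge0\qquad(z\in\Z,\ k<N).
\end{equation}
Taking $z\in\Z^s$ and inducting backwards shows that $\mu_k^\top(x-\bar x)\ge0$ on $\X^s$ for every $k$.

Let the ball have centre $x^\circ$ and radius $\varrho$, and let $\bar p=\max_\Z p$. For $\nu\le k\le N-\nu$, sum \eqref{eq:costate} along the trajectories that reach the ball at time $k$, and along the one that leaves $x^\circ$ at time $k$. This gives
\[
\mu_k^\top(x^\circ-\bar x)+\varrho|\mu_k|\le\nu\bar p,\qquad-\mu_k^\top(x^\circ-\bar x)\le\nu\bar p.
\]
Thus $|\mu_k|\le2\nu\bar p/\varrho$, independently of $N$. The averages of $\mu_k$ and of $\mu_{k+1}$ over $\nu\le k<N-\nu$ are therefore bounded and differ by $O(1/N)$. Let $\mu$ be a limit point of them as $N\to\infty$. Averaging \eqref{eq:costate} shows that $\mu\in\M$. Also $\mu^\top(x-\bar x)\ge0$ on $\X^s$, so $\bar z\in\Z^{\min}$.

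(ii) Here $\X^s=\X$ and $p=p(u)$. Let $\bar z\in\Z_N^r$. By convexity of $\X$, a constant input $u\in\U$ is feasible from $\bar x$ whenever $\xi=\bar x+N(Bu+d)\in\X$. So $p(u)\ge0$ for all such $u$. Linear programming duality gives $\mu$ with
\[
p(u)+\mu^\top\big((\xi-\bar x)/N-Bu-d\big)\ge0\qquad(u\in\U,\ \xi\in\X).
\]
The choice $\xi=\bar x$ shows that $\mu\in\M$. The choice $u=\bar u$ shows that $\bar x$ minimises $\mu^\top\xi$ over $\X^s$.
\end{proof}

\section{Extension to linear periodic systems}\label{sec:periodic}

Let $f_t$, $\Z_t$ and $\ell_t$ be $T$-periodic in $t$, each of the form in Assumption~\ref{as:lin}. In place of a steady state, assume that an admissible $T$-periodic trajectory exists. Let $\mathcal O$ be the set of such trajectories $\zeta=(\zeta_t)$ with least cost per period.

\citet{AWW} lift one period to a single step and reoptimise once per period. The lifted problem satisfies Assumption~\ref{as:lin}, so Theorems~\ref{thm:main} and~\ref{thm:stab} apply to it directly.

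The convergence proof also allows reoptimisation at every step, with a horizon unrelated to $T$. A plan at time $t$ is now $(z^0,\dots,z^{N-1},\zeta)$, where $\zeta\in\mathcal O$ and the $z^k$ form an admissible trajectory from $x_t$ to the state of $\zeta_{t+N}$. The controller minimises $\sum_{k<N}\ell_{t+k}(z^k)$. Ties are broken as in \eqref{eq:tie}, using the shifted plan $(z^1,\dots,z^{N-1},\zeta_{t+N},\zeta)$ and the maximum norm over all state--input pairs.

\begin{corollary}\label{cor:per}
Suppose that, for each $t$, $\ell_t(\zeta_t)$ has the same value $\ell_t^s$ for all $\zeta\in\mathcal O$. This holds if every $\ell_t$ is a strictly convex function of $u$ alone. Then, for every $N\ge1$ and every closed loop from a feasible initial state, there is a single $\zeta^\infty\in\mathcal O$ such that $z_t-\zeta_t^\infty\to0$.
\end{corollary}

\begin{proof}
By strict convexity, $H_t\zeta_t$ is independent of $\zeta\in\mathcal O$. Define $\phi_t$ and $p_t$ from this value and $\ell_t^s$ as in \eqref{eq:split}. Fix an element of $\mathcal O$, with states $\bar x_t$. The proof of Lemma~\ref{lem:mult} shows that $\mathcal O$ is a polytope. It also gives periodic multipliers $\mu_t$ such that the terms
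\[
p_t(z)+\mu_t^\top(x-\bar x_t)-\mu_{t+1}^\top\big(f_t(z)-\bar x_{t+1}\big),\qquad t=0,\dots,T-1,
\]
have a nonnegative sum for any independent choices of $z\in\Z_t$. Every term vanishes on the fixed trajectory, so every term is nonnegative.

The identity in \eqref{eq:descent} therefore holds with $\lambda_t(x)=\mu_t^\top(x-\bar x_t)$ and a nonnegative rotated stage cost, and $\sum_tg_t<\infty$. The stage appended by the shift contributes zero to $P$, $\Phi$ and $Y$. These functions now depend on $t$ modulo $T$, so only finitely many matrices occur in Lemma~\ref{lem:hoff}. Steps 1--4 of the proof of Theorem~\ref{thm:main}, with $|y_0|$ in place of $\eta_0$, give $\sum_t\delta_t<\infty$.

Hence the trajectory $\zeta^{(t)}$ chosen at time $t$ converges to some $\zeta^\infty\in\mathcal O$. As in \eqref{eq:track}, $|z_{t+N}-\zeta^{(t)}_{t+N}|\le\delta_t+\dots+\delta_{t+N-1}\to0$.
\end{proof}

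\section{Case studies}\label{sec:cases}

\subsection{Richmond water distribution network}

The model in \citet[Section~5]{AWW} is $x_{t+1}=x_t+B_uu_t+B_dd_t$, with box constraints and periodic demands and prices. Its stage cost is
\[
\alpha_t^\top u_t+(u_t-u_{t-1})^\top W(u_t-u_{t-1}),\qquad W\succ0.
\]
With $u_{t-1}$ appended to the state, this cost has the form in Assumption~\ref{as:lin}. The matrix $D$ is invertible both before and after lifting. By Theorem~\ref{thm:main}, their unmodified $T$-step controller drives the tank levels to a single optimal periodic trajectory from every feasible initial state. They observed this in simulation for one initial state.

The input increments are the same on all of $\mathcal O$. Their matrix $B_u$ is invertible, so periodicity also fixes the sum of the inputs over a period. The optimal periodic input is therefore unique, and Corollary~\ref{cor:per} gives the same conclusion for hourly reoptimisation. We have not checked the condition of Theorem~\ref{thm:stab}(b) for this network.

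\subsection{Limits of the convergence results}

In this subsection, numerical subscripts denote coordinates and $N=2$. The first two examples satisfy all hypotheses of \citet[Theorem~1]{AWW}.

\begin{example}[Curved constraints]
Let $\mathcal S=\{q\in\R^3:|q|=1,\ 0\le q_3\le\frac12\}$. Let $F:\mathcal S\to\mathcal S$ lower the height $b=q_3$ to $b-b^2$ and increase the longitude by $\arctan b$. This map is semialgebraic. The step $s(q)=F(q)-q$ satisfies $s_3=-b^2$ and $|s|\le b+2b^2\le2b$. Take
\begin{gather*}
(q,v)^+=(q+v,u),\qquad\ell(u)=|u|^2+8u_3,\qquad\U=[-1,1]^3,\\
\X=\operatorname{conv}\{(q,0),\,(q,s(q)):q\in\mathcal S\}.
\end{gather*}
The steady states are the points of $\Z$ with $v=u=0$. The storage function $\lambda=8(q_3+v_3)+\frac12|v|^2$ gives $L=\frac12(|u|^2+|v|^2)=\frac12\|z\|_{\Z^s}^2$.

From the state $(q,s(q))$ with $q_3>0$, the next position $q'=F(q)$ is an extreme point of the unit ball. The feasible first inputs are therefore exactly $\tau s(q')$ with $\tau\in[0,1]$, and the second input must be zero. The cost $\tau^2|s(q')|^2-8\tau(q_3')^2$ is strictly decreasing on $[0,1]$. So the closed loop is $q^+=F(q)$.

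Starting from height $\frac12$, the heights tend to zero. They are at least $1/(2t+2)$, because $1/b^+\le1/b+2$. The increments of longitude thus tend to zero and have infinite sum, and every point of the equator is a limit point. Hence the polytope in Theorem~\ref{thm:main} cannot be replaced by a convex semialgebraic set. Likewise, neither \eqref{eq:ctrl} nor the rank condition can be deleted from Theorem~\ref{thm:nl}.
\end{example}

\begin{example}[A strictly but not strongly convex cost]
Let $x^+=x+u$, $\X=[0,1]\times[-3,3]$ and $\U=[-c,c]^2$ with $c$ small. Define $\psi(\pm2^{-j})=\cos(\ln j)/j$ for real $j\ge1$, and $\chi(r)=e^{-1/r^2}$, with $\psi(0)=\chi(0)=0$. Take
\[
\ell(u)=u_1+u_1^2+u_1^4\big(u_2-\psi(u_1)\big)^2+\chi(u_2).
\]
The functions $\psi(r)$, $r\psi'(r)$ and $r^2\psi''(r)$ are bounded. So $\ell$ is $C^2$, with
\[
\partial_{11}\ell=2+O(u_1^2),\qquad\partial_{12}\ell=O(|u_1|^3),\qquad\partial_{22}\ell=2u_1^4+\chi''(u_2).
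\]
For small $c$ the Hessian is positive definite except at $u=0$, so $\ell$ is strictly convex. The system is strictly dissipative with $\lambda=x_1$.

By strict convexity, the optimal plan uses the same input twice. Since $\partial_1\ell>0$, at $x_1=2^{1-j}$ with $j$ large it uses $u_1=-2^{-j}$. If $|x_2|\le\frac52$, then $u_2$ solves $2\cdot16^{-j}(u_2-\psi(u_1))+\chi'(u_2)=0$. This solution lies between $0$ and $\psi(u_1)$, so
\[
|u_2-\cos(\ln j)/j|\le16^jj^3e^{-j^2}.
\]
Start from $(2^{1-j_0},0)$ with $j_0$ large, and compare the sum of these inputs with an integral. At time $t$, the coordinate $x_2$ differs from $\sin\ln(j_0+t)-\sin\ln j_0$ by a convergent sequence bounded by $\frac12$. Thus $|x_2|\le\frac52$ throughout, and $x_2$ does not converge. Strong convexity in Theorem~\ref{thm:main} cannot be relaxed to strict convexity.
\end{example}

\begin{example}[No exponential rate]
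Let $v^+=u\in\R^2$, $b^+=b-u_1-u_2$ and $\ell(u)=|u|^2-2(u_1+u_2)$, subject to
\[
0\le v_2\le v_1\le1,\qquad0\le b\le40,\qquad0\le u\le F(v):=\big(v_1-\tfrac12v_2,\ \tfrac32\min\{v_2,v_1-v_2\}\big).
\]
Assumption~\ref{as:lin} holds, and the steady states have $u=v=0$. The second planned input must vanish, and $\ell$ decreases in each coordinate on $[0,1]^2$. So $v^+=F(v)$ as long as this keeps $b\ge0$. With $\tau=v_2/v_1$,
\[
v_1^+=(1-\tau/2)v_1,\qquad\tau^+=\frac{3\min\{\tau,1-\tau\}}{2-\tau}.
\]
The second map sends each of $I_0=[0,\frac12]$ and $I_1=[\frac12,1]$ onto $[0,1]$. By compactness, some orbit consists of blocks $k=1,2,\dots$, where block $k$ has $k$ points in $I_0$ followed by one in $I_1$.

On $I_0$ we have $\tau^+\ge\frac32\tau$, so the first $k$ values in block $k$ sum to at most $\frac32$. Each block therefore multiplies $v_1$ by a factor in $[\frac18,\frac34]$. Start this orbit with $v_1=1$ and $b=40$. The total decrease of $b$ is at most $2\sum_{k\ge1}(k+1)(\frac34)^{k-1}=40$, so the orbit is the closed loop. Block $k$ starts no earlier than time $(k-1)^2/2$. Hence $v_1\to0$, but $v_1\ge8^{-1-\sqrt{2t}}$ at time $t$.
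\end{example}

\section{Conclusion}\label{sec:conclusion}

For linear systems with polytopic constraints and the costs of Assumption~\ref{as:lin}, EMPC with the optimal steady states as terminal set converges to one of them along a path of finite length, provided any ties are broken towards the previous plan. No dissipativity, controllability or horizon assumption is required. Reachability and a long horizon make the convergence exponential, although the proof gives no explicit horizon. For dissipative nonlinear systems, convergence of the unmodified controller to a point was proved only under additional growth, subanalyticity and controllability conditions. The examples show that strict dissipativity cannot take the place of such conditions.

\end{document}
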